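\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Cinf}{\mathbb{C}^{\infty}}

\begin{document}

\title{A Short Proof of the Offline-Sampling SMPC Asymptotic Bound under Its Implicit Eigenvalue Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mammarella et al.\ stated that offline-sampling Stochastic Model Predictive Control bounds the long-run average of the squared state norm, for linear systems with bounded iid parametric uncertainty and additive noise. Their proof separates the case in which the previous plan stays feasible from the case in which it does not. It assumes quadratic bounds on the value function and tacitly requires a certain matrix to be uniformly positive definite. Under the same hypotheses, we bound the upper limit of the mean by taking one expectation of one pointwise inequality. This also avoids an unjustified conditioning step in the earlier proof.

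A short supplement gives the same bound almost surely. The eigenvalue condition is unnecessary when the invariant set is bounded, and a scalar example shows that it cannot be dropped in general.
\end{abstract}

\begin{IEEEkeywords}
Stochastic Model Predictive Control; Offline Sampling; Candidate Solution; Average Performance.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{tability} proofs in model predictive control usually rest on one comparison. The previous plan, shifted by a step, is still feasible, so its cost bounds the new optimal cost. In Stochastic Model Predictive Control (SMPC) with persistent noise, this comparison yields a bound on the average stage cost \cite{KC}.

When the constraints are built from samples, the shifted plan can become infeasible. For this situation, Mammarella et al.\ \cite{M} analyzed an offline-sampling scheme (OS-SMPC) with both parametric uncertainty and additive noise. Their main theoretical result \cite[Prop.~3]{M} bounds the time average of $\|x_k\|^2$ by a constant $C(\epsilon_f)$, where $\epsilon_f$ bounds the probability that the shifted plan is infeasible.

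This paper gives a shorter proof of that result under the hypotheses that the original proof uses. It also shows that one of them, which is missing from the printed statement, cannot be omitted. All comments on \cite{M} concern its arXiv version.

\subsection{A Pointwise Argument for the Asymptotic Bound}
\label{sec:idea}

Lorenzen et al.\ studied the role of $\epsilon_f$ in two simpler settings. In \cite[Thm.~1]{L1}, the noise is purely additive and infeasibility is handled through a Lipschitz constant of the value function. In \cite[Prop.~13]{L2}, the uncertainty is purely parametric and a matrix inequality is assumed. The proof in \cite{M} extends the second argument, and a related estimate underlies the data-driven scheme of \cite{T}. General drift conditions for SMPC are treated in \cite{CL}. Almost sure convergence is obtained in \cite{MC} from input-to-state stability, which is not assumed here.

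The proof in \cite[App.~B]{M} has three parts. It estimates the next optimal cost $V^+$ conditionally on feasibility of the shifted plan. It estimates $V^+$ again conditionally on infeasibility. It then recombines the two estimates by total probability. With $\tilde J$ the cost of the shifted plan, the first part begins with
\begin{equation}
\E\{V^+\mid \text{feasible}\}\le \E\{\tilde J\}.
\label{eq:gap}
\end{equation}
Optimality gives this only with the conditioning kept on the right. It cannot simply be removed, since feasibility and $\tilde J$ depend on the same noise. Case distinctions in proofs of chance-constraint satisfaction have been questioned in \cite{KZ}.

We never condition on feasibility. Let $\chi$ be the indicator of infeasibility, and let $M$ be a worst-case bound on $V^+$. Then every outcome satisfies
\[
V^+\le(1-\epsilon_f)\tilde J+(\epsilon_f+\chi)M .
\]
The weight on $\tilde J$ is deterministic, so the usual estimate of $\E\{\tilde J\}$ applies unchanged. The weight on $M$ has mean at most $2\epsilon_f$, which is exactly the coefficient in the matrix of \cite{M}.

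This inequality is the new step. The matrix comes from \cite{L2,M}. The use of the optimal cost as a Lyapunov function and the estimate of $\E\{\tilde J\}$ are standard \cite{KC}, and the latter is reproved below.

\subsection{Scope of the Statement}

The printed statement of \cite[Prop.~3]{M} needs two clarifications. First, it allows any $\epsilon_f\in[0,1)$, but its proof divides by an eigenvalue bound $\lambda_{\min}$ that must be positive. We make this hypothesis explicit. Without it the statement is false in general, although it remains true when the invariant set is bounded.

Second, the statement displays a limit with no expectation, while its proof addresses the upper limit of the expected average. We bound the upper limit both in the mean and almost surely. Existence of the limit is not proved in \cite{M} and is not claimed here.

Section~\ref{sec:design} describes the controller and states the bound. Section~\ref{sec:example} contains the counterexample, and Section~\ref{sec:concl} concludes. Appendices~\ref{app:shift} and~\ref{app:main} together replace \cite[App.~B]{M}, and Appendix~\ref{app:as} adds the almost sure version.

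\medskip
\noindent\textit{Notation}: We write $\|x\|$ for the Euclidean norm and $\|x\|_S^2=x^\top Sx$. The expectation given the history up to time $k$ is $\E_k$. The subscript $j|k$ marks a prediction made at time $k$ for time $k+j$.

\section{SMPC Setting and Guarantees}
\label{sec:design}

The plant is
\begin{equation}
x_{k+1}=A(q_k)x_k+B(q_k)u_k+B_w(q_k)w_k,
\label{eq:sys}
\end{equation}
where $x_k\in\mathbb{R}^n$ and $u_k\in\mathbb{R}^m$.

\begin{assumption}[Disturbance]\label{a1}
The $w_k$ are independent and identically distributed (iid), have zero mean, and lie in a bounded set $\mathbb{W}$.
\end{assumption}

\begin{assumption}[Uncertainty]\label{a2}
The $q_k$ are iid with values in a set $\mathbb{Q}$ and are independent of the disturbances. The functions $A$, $B$, $B_w$ are bounded on $\mathbb{Q}$.
\end{assumption}

\begin{assumption}[Terminal Cost]\label{a3}
The weights $Q\succ0$, $R\succ0$, $P\succeq0$ and the gain $K$ satisfy
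\[
Q+K^\top RK+\E\{A_{cl}(q)^\top PA_{cl}(q)\}\preceq P,
\]
where $A_{cl}(q)=A(q)+B(q)K$.
\end{assumption}

These are the parts of \cite[Assumptions~1--3]{M} that we need. Mutual independence of the two sequences and the sign of $P$ are tacit there.

Predictions start at $x_{0|k}=x_k$ and follow \eqref{eq:sys} with $u_{j|k}=Kx_{j|k}+v_{j|k}$. With $L(x,u)=\|x\|_Q^2+\|u\|_R^2$, a plan $\bv_k=(v_{0|k},\dots,v_{T-1|k})$ has the nonnegative cost
\[
J_T(x_k,\bv_k)=\E_k\Big\{\sum_{j=0}^{T-1}L(x_{j|k},u_{j|k})+\|x_{T|k}\|_P^2\Big\}.
\]

\subsection{Constraints Sampled Offline}

The scheme imposes linear state and input constraints at steps $0,\dots,T-1$, and a terminal constraint $x_{T|k}\in\mathbb{X}_T$, along finitely many scenarios drawn offline. This gives a polyhedron $\mathbb{D}$ of pairs $(x,\bv)$. We regard the samples as fixed, and the proof does not use how they were drawn.

The design also supplies a robust control invariant polyhedron $\Cinf$, written $\mathbb{C}^\infty_{T,x}$ in \cite{M}. The first-step constraint $\mathbb{D}_R$ consists of the pairs $(x,\bv)$ such that
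\[
A_{cl}(q)x+B(q)v_0+B_w(q)w\in\Cinf\quad\forall q\in\mathbb{Q},\ w\in\mathbb{W}.
\]
Invariance means that the set
\[
\mathbb{V}(x)=\{\bv\mid(x,\bv)\in\mathbb{D}\cap\mathbb{D}_R\}
\]
is nonempty for every $x\in\Cinf$. Nothing below changes if $\Cinf$ and $\mathbb{D}_R$ are computed from a polytopic outer bound on the system matrices.

\subsection{The OS-SMPC Control Law}

At time $k$, the controller finds the minimizer $\bv_k^*$ of $J_T(x_k,\cdot)$ over $\mathbb{V}(x_k)$ and applies $u_k=Kx_k+v^*_{0|k}$. The minimum is denoted by $V_T(x_k)$. The shifted plan, or candidate solution, is
\[
\tilde\bv_{k+1}=(v^*_{1|k},\dots,v^*_{T-1|k},0).
\]
We put $\chi_k=1$ if $\tilde\bv_{k+1}\notin\mathbb{V}(x_{k+1})$, and $\chi_k=0$ otherwise.

\subsection{Closed-Loop Guarantees}

\begin{proposition}[Recursive Feasibility]\label{p:feas}
Under Assumptions~\ref{a1}--\ref{a3}, if $x_0\in\Cinf$, then $x_k\in\Cinf$ and $\bv_k^*$ is well defined for all $k$.
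\end{proposition}

\begin{proof}
For $x_k\in\Cinf$, the set $\mathbb{V}(x_k)$ is nonempty, closed and convex. The cost is quadratic in $\bv$. Its Hessian is positive definite, because $R\succ0$ and the predicted inputs depend on $\bv$ through a unit triangular matrix. Hence there is a unique minimizer, and the constraint $\mathbb{D}_R$ gives $x_{k+1}\in\Cinf$.
\end{proof}

The last assumption is \cite[Assumption~4]{M}.

\begin{assumption}[Value Function Bounds]\label{a4}
There are $P_\ell\succ0$, $P_u\succ0$ and a constant $c$ such that
\[
\|x\|_{P_\ell}^2\le V_T(x)-c\le\|x\|_{P_u}^2\qquad\forall x\in\Cinf.
\]
\end{assumption}

With $G(q)=[A(q)\;\;B(q)]$, the matrix of \cite[App.~B]{M} is
\[
U(q)=\begin{bmatrix}Q+\frac{\epsilon_f}{1-\epsilon_f}P_\ell&0\\0&R\end{bmatrix}
-\frac{2\epsilon_f}{1-\epsilon_f}G(q)^\top P_uG(q).
\]
The main result follows. It is proved in the appendices.

\begin{proposition}[Asymptotic Bound]\label{p:main}
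Let Assumptions~\ref{a1}--\ref{a4} hold, let $x_0\in\Cinf$, and let $\epsilon_f\in[0,1)$ satisfy $\E_k\{\chi_k\}\le\epsilon_f$ for all $k$. Suppose that either
\begin{enumerate}
\item[(a)] $U(q)\succeq\lambda I$ for some $\lambda>0$ and all $q\in\mathbb{Q}$, or
\item[(b)] $\Cinf$ is bounded.
\end{enumerate}
Then there is a finite $C=C(\epsilon_f)$, independent of $x_0$, with
\begin{align}
\limsup_{t\to\infty}\frac1t\sum_{k=0}^t\E\{\|x_k\|^2\}&\le C,\label{eq:mean}\\
\limsup_{t\to\infty}\frac1t\sum_{k=0}^t\|x_k\|^2&\le C\quad\text{almost surely}.\label{eq:as}
\end{align}
\end{proposition}

In case (a), the proof gives
\begin{equation}
C=\frac{(1-\epsilon_f)d+\epsilon_f(b+c)}{(1-\epsilon_f)^2\lambda},
\label{eq:C}
\end{equation}
where $d=\E\{\|B_w(q)w\|_P^2\}$ and $b$ is defined in \eqref{eq:b}. The statement in \cite{M} asserts only that a constant exists. The expression reached in its appendix agrees with \eqref{eq:C} at $\epsilon_f=0$, where both equal $d/\lambda$. For $\epsilon_f>0$ that expression is generally smaller, but its derivation uses \eqref{eq:gap}, and we do not claim it.

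\section{A Scalar Counterexample}
\label{sec:example}

This section shows that Proposition~\ref{p:main} becomes false if the requirement ``(a) or (b)'' is deleted. It is not used in the proof of that proposition.

\subsection{Model Setup}

Fix $a\ge24$ and consider
\[
x_{k+1}=q_k(ax_k+u_k)+w_k,
\]
with the constraints $x\ge-1$ and $u\ge-a$. Here $w_k$ is uniform on $[-1,1]$, while $q_k=1$ with probability $a^{-2}$ and $q_k=0$ otherwise. Take
\[
T=Q=R=1,\quad K=-a,\quad P=1+a^2,
\]
and $\mathbb{X}_T=[-1,1]$. Since $A_{cl}=0$, the terminal cost inequality holds. The set $\mathbb{X}_T$ is robustly invariant under $u=Kx$, and both constraints hold on it. Thus \cite[Assumptions~1--3]{M} hold in full.

Only the terminal constraint depends on the samples. Suppose that all $N$ of its samples have $q=0$, so that it is vacuous. This event has probability $(1-a^{-2})^N$. The sample size prescribed in \cite{M} does not depend on $a$, so this probability tends to one as $a\to\infty$.

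On this event the maximal invariant set is $\Cinf=[-1,\infty)$, and the controller minimizes
\[
x^2+u^2+(1+a^{-2})(ax+u)^2+P/3
\]
subject to $u\ge-a$ and $ax+u\ge0$. Testing $u=\max\{0,-ax\}$ gives Assumption~\ref{a4} with $c=P/3$, $P_\ell=1$ and $P_u=1+P$. The candidate is feasible whenever $q_k=0$, so we may take $\epsilon_f=a^{-2}$.

\subsection{Closed-Loop Behavior}

\begin{proposition}[Divergent Average]
For this system and these samples, and for every $x_0\in\Cinf$, the average $\frac1t\sum_{k=0}^tx_k^2$ tends to infinity almost surely and in the mean.
\end{proposition}

\begin{proof}
For $x\ge0$, the optimal input satisfies
\[
ax+u=a\max\Big\{\frac{x}{2+a^{-2}},\,x-1\Big\}.
\]
Suppose $q_k=1$. If $x_k\ge1/2$, then $x_{k+1}\ge a/6-1\ge3$. If $x_k\ge3$, then $x_{k+1}-2\ge a(x_k-2)$.

Start a new cycle at each time $\tau$ with $q_{\tau-1}=0$. Then $x_\tau=w_{\tau-1}$, so the cycles are iid, with finite mean length. For $j\ge0$, the event
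\[
x_\tau\ge1/2,\qquad q_\tau=\dots=q_{\tau+j}=1
\]
has probability $\frac14a^{-2(j+1)}$. On it, the state $x_{\tau+j+1}$ belongs to the same cycle and is at least $a^j$. The expected sum of $x_k^2$ over a cycle is therefore at least
\[
\sum_{j\ge0}\tfrac14a^{-2(j+1)}a^{2j}=\infty.
\]
The strong law of large numbers, applied to the cycle sums and the cycle lengths, gives almost sure divergence. Fatou's lemma gives divergence in the mean.
\end{proof}

\section{Conclusions}
\label{sec:concl}

Under the assumptions of \cite{M} and the eigenvalue condition implicit in its proof, the OS-SMPC asymptotic bound follows from one pointwise comparison of the new optimal cost with the candidate cost and a worst-case cost. The bound on the upper limit holds in the mean and almost surely. If the invariant set is unbounded and the eigenvalue condition fails, a rare parameter value missed by the samples can make the average diverge.

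\appendices

\section{Cost of the Shifted Plan}
\label{app:shift}

Write $V_k=V_T(x_k)$, $L_k=L(x_k,u_k)$ and $\tilde J_{k+1}=J_T(x_{k+1},\tilde\bv_{k+1})$. Appending a zero to the optimal plan gives
\begin{equation}
L_k+\E_k\{\tilde J_{k+1}\}=J_{T+1}\big(x_k,(\bv_k^*,0)\big)\le V_k+d .
\label{eq:shift}
\end{equation}
The equality splits off the first stage. For the inequality, apply at $\xi=x_{T|k}$ the bound
\[
L(\xi,K\xi)+\E\{\|A_{cl}(q)\xi+B_w(q)w\|_P^2\}\le\|\xi\|_P^2+d.
\]
This is Assumption~\ref{a3}, since the cross term has zero mean.

\section{Proof of the Asymptotic Bound}
\label{app:main}

In case (b), Proposition~\ref{p:feas} gives \eqref{eq:mean} and \eqref{eq:as} with $C=\sup_{x\in\Cinf}\|x\|^2$. Assume (a). Put $\epsilon=\epsilon_f$, $z_k=(x_k,u_k)$ and
\[
M_k=c+\sup_{q\in\mathbb{Q},\,w\in\mathbb{W}}\|G(q)z_k+B_w(q)w\|_{P_u}^2 .
\]
This quantity is known at time $k$, and $0\le V_{k+1}\le M_k$ by Assumption~\ref{a4}. For every outcome,
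\begin{equation}
V_{k+1}\le(1-\epsilon)\tilde J_{k+1}+(\epsilon+\chi_k)M_k .
\label{eq:key}
\end{equation}
Indeed, if $\chi_k=0$, both $\tilde J_{k+1}$ and $M_k$ bound $V_{k+1}$. If $\chi_k=1$, the right side is at least $M_k$. Taking $\E_k$ in \eqref{eq:key} and using \eqref{eq:shift},
\begin{equation}
\E_k\{V_{k+1}\}\le(1-\epsilon)(V_k-L_k+d)+2\epsilon M_k .
\label{eq:exp}
\end{equation}

To bound the last term, let $\mu=(1-\epsilon)\lambda$ and, omitting the argument $q$,
\begin{equation}
b=\sup_{z,q,w}\big\{2\|Gz+B_ww\|_{P_u}^2-2\|Gz\|_{P_u}^2-\mu\|z\|^2\big\}.
\label{eq:b}
\end{equation}
This is finite, because the difference of the first two terms is affine in $z\in\mathbb{R}^{n+m}$ with bounded coefficients. Condition (a) and $\|x_k\|_{P_\ell}^2\le V_k-c$ give, for every $q$,
\[
2\epsilon\|G(q)z_k\|_{P_u}^2\le(1-\epsilon)L_k+\epsilon(V_k-c)-\mu\|z_k\|^2 .
\]
Hence, with $\gamma=(1-\epsilon)\mu>0$,
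\[
2\epsilon M_k\le(1-\epsilon)L_k+\epsilon V_k-\gamma\|z_k\|^2+\epsilon(b+c).
\]
On substitution in \eqref{eq:exp} the stage costs cancel. Since $\|z_k\|\ge\|x_k\|$, we obtain
\begin{equation}
\E_k\{V_{k+1}\}\le V_k-\gamma\big(\|x_k\|^2-C\big),
\label{eq:drift}
\end{equation}
with $C$ as in \eqref{eq:C}. In particular, each $V_k$ is integrable. Taking expectations, summing, and using $V_{t+1}\ge0$ gives
\[
\sum_{k=0}^t\E\{\|x_k\|^2\}\le(t+1)C+V_0/\gamma ,
\]
which proves \eqref{eq:mean}.\hfill$\square$

\section{The Almost Sure Version}
\label{app:as}

It remains to prove \eqref{eq:as} in case (a). We follow the standard route through a higher moment and Chow's strong law \cite[Thm.~2.18]{HH}: if martingale differences $D_k$ satisfy $\sum_{k\ge1}k^{-p}\,\E\{|D_k|^p\}<\infty$ for some $p\in[1,2]$, then $t^{-1}\sum_{k=1}^tD_k\to0$ almost surely.

Let $Z_k=1+V_k$. By \eqref{eq:drift} and $V_k\le c+\|x_k\|_{P_u}^2$, there are constants $\rho\in(0,1)$ and $\beta$ with $\E_k\{Z_{k+1}\}\le\rho Z_k+\beta$. Since $V_k\ge L_k$ and $Q,R\succ0$, there is also a constant $\Lambda\ge1$ with $Z_{k+1}\le1+M_k\le\Lambda Z_k$. Choose $p\in(1,2]$ and $\rho'$ such that $\Lambda^{p-1}\rho<\rho'<1$. Then, for some constant $\beta'$,
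\[
\E_k\{Z_{k+1}^p\}\le(\Lambda Z_k)^{p-1}(\rho Z_k+\beta)\le\rho'Z_k^p+\beta'.
\]
Thus $\sup_k\E\{Z_k^p\}<\infty$, and the strong law applies to $D_{k+1}=V_{k+1}-\E_k\{V_{k+1}\}$. Summing \eqref{eq:drift} along a trajectory gives
\[
\gamma\sum_{k=0}^t\big(\|x_k\|^2-C\big)\le V_0+\sum_{k=1}^{t+1}D_k .
\]
Dividing by $t$ and letting $t\to\infty$ proves \eqref{eq:as}.\hfill$\square$

\end{document}
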